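# The Price of a Correct Rank Constraint in Regularized Matrix Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Yu, Fan and Zhang estimate a matrix of regression coefficients by imposing a rank constraint and an entrywise penalty together. We determine how accurate such an estimator can be when the true matrix has rank $r$ and is approximately $k$-sparse. In units where the lasso has squared error of order $k$, the best worst-case squared error under the constraint $\operatorname{rank}\le R$ is of order $k^{1+1/(2\lfloor R/r\rfloor)}$, for fixed $r\le R$ and large dimensions. The lower bound holds on every well-conditioned design, simultaneously for all concave entrywise penalties and all tuning parameters. The $\ell_1$ penalty attains it. Supplying the true rank therefore raises the error of the lasso from $k$ to $k^{3/2}$, and a fitted rank of order $\log k$ is necessary and sufficient to remove the loss. The proofs rest on a sharp trade-off between rank and sparsity in matrix approximation. We also treat stationary points and the Huber and logistic losses.

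## 1 Introduction

Regression on images, multichannel recordings and other two-way arrays leads to a coefficient matrix with many unknown entries. Such a matrix is often expected to have low rank and to concentrate its mass on few entries. Each structure has its own theory. For an $m\times q$ matrix of rank $r$, noise level $\sigma$ and sample size $n$, low-rank methods achieve squared error of order $\sigma^2r(m+q)/n$ (Candès and Plan, 2011). Thresholding and the lasso achieve order $\tau^2s(C^*)$ (Donoho and Johnstone, 1994; Bickel et al., 2009), where, for $m\le q$,
$$
\tau=\sigma\sqrt{\frac{\log q}{n}},\qquad s(C)=\sum_{a,b}\min\Big(1,\frac{C_{ab}^2}{\tau^2}\Big).
$$
We call $s(C)$ the *effective sparsity*. It counts the entries above the noise level and charges the others only for their squared size.

To use both structures, Huang et al. (2022) add a vector penalty to a rank-constrained loss. Their theory allows a generic penalty, but their error bounds are smallest when the penalty is switched off. They propose, as future work, to prove a better rate for a well-tuned $\ell_1$ penalty. They also report that their numerical results depend little on the fitted rank. It is natural to expect that their estimator, given the true rank and the best penalty, is at least as accurate as the lasso.

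Several results support this expectation. Zhang (2026) shows under restricted isometry that capping the rank of the nuclear-norm estimator at any valid level preserves its error bound, and proves the same for a sparsity cap on the lasso. Rank reduction also combines well with the selection of whole rows or columns (Bunea et al., 2012; Yang et al., 2016). Richard et al. (2012) give an oracle inequality for the sum of the $\ell_1$ and nuclear norms. The closest negative results are those of Oymak et al. (2015) and Kliesch et al. (2019), which limit the number of measurements that a convex combination of norms can save. Those results bound the gain from a second structure. We show that imposing a second, correct structure can cause a polynomial loss, and we find its exponent.

We make three contributions, in which $R$ is the fitted rank and $L=\lfloor R/r\rfloor$. First, we construct rank-$r$ matrices with $s(C^*)\le k$ on which every concave entrywise penalty gives squared error of order at least $\tau^2k^{1+1/(2L)}$, and we prove a matching upper bound. Second, we give a rank-one example in which every stationary point of the $\ell_1$-penalized problem has error of at least the unpenalized order $\sigma^2q/n$, although the lasso achieves $\sigma^2q^{2/3}\log q/n$. Third, we prove that a matrix close both to a rank-$r$ matrix and to a $k$-sparse matrix is close to one with rank at most $rL$ and at most $4rk^{1+1/L}$ nonzero entries. This exponent is also optimal.

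## 2 Methodology

We observe
$$
y_i=\langle X_i,C^*\rangle+z_i^T\gamma^*+\epsilon_i,\qquad 1\le i\le n,
$$
where $X_i\in\mathbb R^{m\times q}$, $z_i\in\mathbb R^p$, $m\le q$ and $q\ge3$. Except in Section 5, the predictors are fixed and the errors are independent $N(0,\sigma^2)$. For $k\ge1$, the parameter class is
$$
\Theta(r,k)=\{C:\operatorname{rank}(C)\le r,\ s(C)\le k\}.
$$
For $r\le R\le m$, we study
$$
(\hat C,\hat\gamma)\in\operatorname*{argmin}_{\operatorname{rank}(C)\le R,\ \gamma}\ \frac1{2n}\sum_{i=1}^n\big(y_i-\langle X_i,C\rangle-z_i^T\gamma\big)^2+P(C).\tag{1}
$$
This is the least squares estimator of Huang et al., with the constraint set closed and the tuning parameter absorbed into $P$. For $R=m$ and $P=\lambda\|\cdot\|_1$ it is the lasso.

A penalty is *admissible* if $P(C)=\sum_{a,b}\varphi(|C_{ab}|)$, where $\varphi:[0,\infty)\to[0,\infty)$ is concave and nondecreasing with $\varphi(0)=0$. This covers the $\ell_1$, $\ell_0$, concave bridge, capped-$\ell_1$, SCAD and MCP penalties, with arbitrary tuning. Such a function satisfies
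$$
\varphi(v)\min(1,x/v)\le\varphi(x)\le\varphi(v)\max(1,x/v)\qquad(x\ge0,\ v>0).\tag{2}
$$

Let $\Pi$ be the orthogonal projector onto the complement of $\{(z_i^T\gamma)_{i\le n}:\gamma\in\mathbb R^p\}$. Define $\mathcal A(C)=n^{-1/2}\Pi(\langle X_i,C\rangle)_{i\le n}$ and $G=n^{-1/2}\mathcal A^*(\epsilon)$. After minimizing over $\gamma$ and dropping a constant, the objective in (1) becomes
$$
F(C)=\tfrac12\|\mathcal A(C-C^*)\|^2-\langle G,C-C^*\rangle+P(C),\tag{3}
$$
and $\langle G,\Delta\rangle\sim N(0,\sigma^2\|\mathcal A\Delta\|^2/n)$ for each fixed $\Delta$.

We write $\|C\|_1$ for the entrywise $\ell_1$ norm and $\|C\|_0$ for the number of nonzero entries. The matrix $C_S$ agrees with $C$ on a set $S$ of positions and is zero elsewhere.

## 3 A Sparse Low-Rank Approximation Algorithm

The usual analysis of the lasso compares the estimator with $C^*_S$, where $S$ contains the large entries. That matrix may be infeasible in (1), because deleting entries can increase the rank. Algorithm 1 deletes entries while controlling the rank. We use it only in the analysis.

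> **Algorithm 1.**
>
> **Input:** $C=UV^T$, where $U$ has rows $u_1,\dots,u_m\in\mathbb R^r$; a set $S$ of at most $k$ positions; an integer $L\ge1$.
>
> 1. Split the row indices into successive layers $J_1,J_2,\dots$. If at most $2r$ indices remain, take them all. Otherwise take $2r$ remaining indices that maximize $\det(\sum u_au_a^T)$, computed on the span of the remaining vectors. If that span is zero, choose arbitrarily.
> 2. Let $t_j$ be the number of positions of $S$ in column $j$. If $t_j=0$, put $\bar t_j=0$. Otherwise put $\bar t_j=\lfloor k^{l/L}\rfloor$ for the smallest $l\in\{1,\dots,L\}$ with $t_j\le k^{l/L}$.
> 3. In column $j$, keep the entries in the first $2\bar t_j$ layers and set the rest to zero.
>
> **Output:** the resulting matrix $B$.

Each layer is a volumetric spanner (Hazan and Karnin, 2016), and we analyze it by the determinant exchange argument of Bhaskara et al. (2023). Removing successive coresets is an idea of Agarwal et al. (2008). Woodruff and Yasuda (2023) use such spanning sets to control the largest coordinates of the vectors in a subspace.

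Let $e_k(C)=\min_{|S|\le k}\|C-C_S\|_F$.

**Proposition 1.** *(a) The output of Algorithm 1 satisfies*
$$
\operatorname{rank}(B)\le rL,\qquad\|B\|_0\le4rk^{1+1/L},\qquad\|C-B\|_F\le\|C-C_S\|_F .
$$

*(b) For every $r$ and $L$ there is $c>0$ such that, for all large $k$, some $k\times k$ matrix $C$ of rank $r$ has the following property. If $\operatorname{rank}(B)<r(L+1)$ and $\|C-B\|_F^2\le c\,k^{1/(2L)}e_k(C)^2$, then $\|B\|_0\ge c\,k^{1+1/L}$.*

For an arbitrary matrix $Y$, apply (a) to its best rank-$r$ approximation $C$ with the best set $S$. This gives $\|Y-B\|_F\le2\|Y-C\|_F+e_k(Y)$. By (b), the exponent $1+1/L$ cannot be lowered even if the error may grow by any constant factor. All proofs are in the Appendix.

## 4 Statistical Theory

### 4.1 Error of the rank-constrained estimator

We need one condition on the design.

**Assumption 1.** There is $\kappa\ge1$ such that $\kappa^{-1}\|\Delta\|_F^2\le\|\mathcal A\Delta\|^2\le\kappa\|\Delta\|_F^2$ whenever $\operatorname{rank}(\Delta)\le2R$.

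**Remark 1.** We have $\|\mathcal A\Delta\|^2=\min_\gamma n^{-1}\sum_i(\langle X_i,\Delta\rangle+z_i^T\gamma)^2$. Hence Assumptions 1 and 2 of Huang et al., which bound the spectrum of the full Gram matrix, imply our assumption for every $R$. For standard Gaussian predictors it holds with high probability once $n$ exceeds a constant multiple of $Rq+p$ (Candès and Plan, 2011).

Constants hidden by $\lesssim$ and $\gtrsim$ depend only on $\kappa$. From now on, $L=\lfloor R/r\rfloor$.

**Theorem 1 (Lower bound for all penalties).** *Let Assumption 1 hold, and let $k$ be an integer with $m\ge k$ and $q\ge k^3$. There is a constant $A=A(\kappa)$ with the following property. In each case below there is a matrix $C^*\in\Theta(r,k)$ of rank $r$ such that, with probability at least $1-2/q$, the stated bound holds simultaneously for all admissible $P$ and all solutions of (1).*

*(a) If $k\ge32R(AR^4)^L$, then*
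$$
\|\hat C-C^*\|_F^2\gtrsim R^{-3/2}\,\tau^2k^{1+1/(2L)}.
$$

*(b) If $k\ge48R(Ar^2)^{2L}$, then*
$$
\|\hat C-C^*\|_F^2\gtrsim\Big(\frac{k}{48R}\Big)^{1/(4L)}\tau^2k .
$$

**Theorem 2 (Matching upper bound).** *Let Assumption 1 hold, let $C^*\in\Theta(r,k)$, and take $P=\lambda\|\cdot\|_1$ with $\lambda=\sqrt{6\kappa}\,\tau$. With probability at least $1-1/q$, every solution of (1) satisfies*
$$
\|\hat C-C^*\|_F^2\lesssim\sqrt r\,\tau^2k^{1+1/(2L)}.
$$
*If $R=m$, or if $\|C^*\|_0\le k$, the right-hand side can be replaced by $\tau^2k$.*

The last sentence is the familiar lasso bound, included for comparison.

### 4.2 Discussion of Theorems 1 and 2

**The exact rate.** Fix $r$, $R$ and $\kappa$, and let $k$ be large with $m\ge k$ and $q\ge k^3$. The best squared error that (1) can guarantee over $\Theta(r,k)$ is then of order
$$
\frac{\sigma^2\log q}{n}\;k^{1+\frac1{2\lfloor R/r\rfloor}}.
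$$
The two bounds agree in the logarithmic factor as well as the exponent. The exponent is $3/2$ for $r\le R<2r$ and $5/4$ for $2r\le R<3r$. It changes only at multiples of $r$.

**Comparison with the lasso.** Under the design conditions of Huang et al., the lasso has squared error $O(\tau^2k)$ on the whole class. Replacing it by its best rank-$r$ approximation at most doubles its Frobenius error. Penalizing first and reducing the rank afterwards therefore beats the joint estimator with $R=r$ by a factor of order $\sqrt k$ in the worst case, although both return a matrix of rank at most $r$.

**Choice of penalty.** The event in Theorem 1 does not depend on $P$. The bound thus covers cross-validation, and even a penalty chosen with knowledge of $C^*$ and the noise. No admissible nonconvex penalty improves on the order attained by $\ell_1$.

**Choice of rank.** Fix $r$. If $R\ge r\lceil\log k\rceil$, Theorem 2 gives $O(\tau^2k)$. If $R=o(\log k)$, the factor multiplying $\tau^2k$ in Theorem 1(b) tends to infinity. A fitted rank of order $\log k$ is therefore necessary and sufficient to match the lasso, even when the truth has rank one.

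### 4.3 Stationary points

Huang et al. also bound the error of their local algorithm near a sufficiently strong signal. One might hope that a suitable local solution avoids the loss. We rule this out in rank one.

For $P=\lambda\|\cdot\|_1$, call a feasible matrix $B$ *stationary* if, for some subgradient $\Xi$ of $\|\cdot\|_1$ at $B$,
$$
Z=\mathcal A^*\mathcal A(B-C^*)-G+\lambda\Xi\qquad\text{satisfies}\qquad ZB^T=0,\quad B^TZ=0.\tag{4}
$$
This is the first-order condition on the fixed-rank manifold through $B$, so every local minimizer satisfies it.

**Theorem 3 (Lower bound for stationary points).** *Let Assumption 1 hold with $r=R=1$, and let $m=q\ge q_0(\kappa)$. There are rank-one matrices $C^*$, with $s(C^*)\lesssim q^{2/3}$ and arbitrarily large norm, for which the following holds with probability at least $1-2e^{-q/4}$. For every $\lambda\ge0$, every stationary point $B$ satisfies*
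$$
\|B-C^*\|_F^2\gtrsim\sigma^2q/n .
$$

On these matrices no tuning reduces the order of the term $\sigma\sqrt{r(m+q)/n}$ in Theorems 1 and 2 of Huang et al. Under their design conditions the lasso has squared error $O(\sigma^2q^{2/3}\log q/n)$. The exponent $2/3$ cannot be lowered, since Theorem 2 gives $o(\sigma^2q/n)$ whenever $k^{3/2}\log q=o(q)$.

### 4.4 Sketch of the Proof of Theorem 1

Take $\tau=1$. For $r=R=1$, the example is a small constant multiple of the rank-one matrix
$$
\begin{pmatrix}K&K^{1/4}\mathbf 1^T\\K^{1/4}\mathbf 1&K^{-1/2}\mathbf 1\mathbf 1^T\end{pmatrix},\qquad\mathbf 1\in\mathbb R^K .
$$
The lasso discards the lower right block at a cost of $K$ in squared error. A rank-one estimate that fits the first row and column must keep that block, whose $\ell_1$ norm is $K^{3/2}$. A penalty strong enough to suppress the noise makes it cheaper to discard an off-diagonal block too, and this costs $K^{3/2}$ in squared error.

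The general construction uses more scales. Let $\ell$ be an integer with $L\le\ell\le2L$, and let $K\ge4$ and $0<\theta\le1$ be real. Put
$$
N=r(\ell+1),\qquad g=N-R\ge1,\qquad\omega=g/N,\qquad D=\theta^2K^{\ell+1/2},\qquad v_h=\theta K^{(3\ell+1-3h)/4}.
$$
Partition $\{1,\dots,d\}$ into $N$ groups $I_{a,i}$, for $1\le a\le r$ and $0\le i\le\ell$, with $|I_{a,i}|=\lceil K^i\rceil$ and $I_{1,0}=\{1\}$. Then $d\le3rK^\ell$.

Call $I_{a,i}\times I_{b,j}$ a *cell* of *depth* $h=i+j$. It has between $K^h$ and $4K^h$ positions. Let $\Omega$ be the union of all cells of depth greater than $\ell$. Define $C^*$ to equal $v_h$ on each cell of depth $h$ with $a=b$, and to be zero elsewhere. It consists of $r$ diagonal blocks of rank one.

The values $v_h$ satisfy
$$
K^hv_h^2=D\,K^{(\ell-h)/2},\qquad K^hv_h=(D/\theta)\,K^{(h-\ell-1)/4}.\tag{5}
$$
So deeper cells have less squared mass but a larger $\ell_1$ norm. Each depth has at most $N$ nonzero cells, and depth $\ell$ has exactly $N$. Summing geometric series gives
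$$
\|C^*_{\Omega^c}\|_0\le6NK^\ell,\qquad\|C^*_\Omega\|_F^2\le8N\theta^2K^\ell,\qquad ND\le\|C^*\|_F^2\le8N\theta^2K^{2\ell}.\tag{6}
$$
In particular, $s(C^*)\le16NK^\ell$.

The first lemma shows that every accurate feasible matrix pays a large penalty on $\Omega$. The second provides a slightly less accurate one that pays nothing there.

**Lemma 1.** *Let $P$ be admissible and $\mu=\varphi(v_{\ell+1})/v_{\ell+1}$. If $\operatorname{rank}(B)\le R$ and $\|B-C^*\|_F^2\le gD/32$, then $P(B_\Omega)\ge\mu gD/(8\theta)$.*

**Lemma 2.** *If $\omega\sqrt K\ge8$, one can set entries of $C^*$ to zero to obtain a matrix $B^\circ$ with $B^\circ_\Omega=0$, $\operatorname{rank}(B^\circ)\le R$ and $\|B^\circ-C^*\|_F^2\le5gD$.*

If a minimizer were accurate, comparing it with $B^\circ$ would force $\mu\lesssim\theta$. For small $\theta$, the penalty would then be so weak that fitting the noise in a single row gives a lower objective value. This contradiction proves the theorem.

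## 5 Applications to Robust and Logistic Regression

The same loss occurs in the other two models of Huang et al. Let $p=0$, and let the $X_i$ be i.i.d. with $\mathbb E\operatorname{vec}(X_i)\operatorname{vec}(X_i)^T=I$. Replace the squared loss $\frac12(y-f)^2$ in (1) as follows.

- **Robust model.** Use the Huber loss $\rho_\alpha(y-f)$. The errors are i.i.d., independent of the predictors, and have a symmetric continuous distribution with $\beta=\Pr(|\epsilon_i|<\alpha)>0$. Define $\sigma^2=\mathbb E\rho_\alpha'(\epsilon_i)^2/\beta^2$.
- **Logistic model.** Use $\log(1+e^f)-yf$, where $y_i$ is Bernoulli with log-odds $\langle X_i,C^*\rangle$. Define $\beta=1/4$ and $\sigma=2$.

**Corollary 1.** *Fix $m,q,r,R,k$ and let $n\to\infty$. In both models, Theorems 1 and 2 hold with $\kappa=1$ and with $C^*/\tau$ independent of $n$. The probability bounds apply to the limit inferior.*

## 6 Summary

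For approximately sparse coefficients and fixed ranks, a correct rank constraint multiplies the worst-case squared error of entrywise regularization by a factor of order $k^{1/(2\lfloor R/r\rfloor)}$. The loss can be avoided by fitting a logarithmically larger rank, or by reducing the rank after the penalized fit. It comes from the small nonzero entries and is absent under exact sparsity.

We have not determined the optimal dependence on $r$, or the rate in the whole range $q<k^3$. The result on stationary points is limited to rank one. Penalties that couple entries, such as total variation, are not covered.

## A Appendix

We use three standard facts (Vershynin, 2018; Boucheron et al., 2013).

- **Nets.** There is a set of at most $81^d$ pairs of unit vectors $(x,y)$ over which $\|M\|_{\rm op}\le2\max x^TMy$ for every $d\times d$ matrix $M$.
- **Sudakov's inequality.** If $\xi_1,\dots,\xi_J$ are centered and jointly Gaussian, with $\mathbb E(\xi_a-\xi_b)^2\ge\delta^2$ for $a\ne b$, then $\mathbb E\max_a\xi_a\ge c\,\delta\sqrt{\log J}$ for an absolute constant $c>0$.
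- **Concentration.** A maximum of finitely many centered jointly Gaussian variables, each of variance at most $V$, falls more than $t$ below its mean with probability at most $e^{-t^2/(2V)}$.

### Proof of Lemma 1

We may assume $\mu>0$. Choose one row from each group and one column from each group, uniformly and independently. In the resulting $N\times N$ submatrix of $B$, divide each entry by $v_h$, where $h$ is the depth of its cell. Call the result $M$. Since $v_{i+j}$ is a function of $i$ times a function of $j$, this only rescales rows and columns. Thus $\dim\ker M\ge g$.

Let $T=(\mathbf 1\{i+j\le\ell\})_{0\le i,j\le\ell}$. The coordinates of $Tx$ are the partial sums of $x$, so $\|Tx\|\ge\|x\|/2$. Write
$$
M=I_r\otimes T+E+E'.
$$
Here $E$ holds the rescaled entries of $B-C^*$ at depths at most $\ell$, and $E'$ holds the rescaled entries of $B$ at greater depths. Split $E'=E_1+E_2$, where $E_1$ contains the entries of absolute value greater than $1$.

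At most $16\|E\|_F^2$ singular values of $E$ are at least $1/4$. The nuclear norm is bounded by the entrywise $\ell_1$ norm, so at most $4\|E_2\|_1$ singular values of $E_2$ are at least $1/4$. Also, $\operatorname{rank}(E_1)\le\|E_1\|_0$.

Hence there is a subspace of codimension at most $16\|E\|_F^2+4\|E_2\|_1+\|E_1\|_0$ whose nonzero vectors satisfy $\|(E+E')x\|<\|x\|/2$. It meets $\ker M$ only at zero. Therefore
$$
g\le16\|E\|_F^2+4\sum_{a,b}\min(1,|E'_{ab}|).\tag{7}
$$

Now take expectations. For $h\le\ell$, (5) gives $K^hv_h^2\ge D$, so
$$
\mathbb E\|E\|_F^2\le\|B-C^*\|_F^2/D\le g/32.
$$
For $h>\ell$, (2) and (5) give $K^h\varphi(v_h)\ge\mu K^hv_h\ge\mu D/\theta$. Since $\min(1,|x|/v_h)\le\varphi(|x|)/\varphi(v_h)$, it follows that
$$
\mathbb E\sum_{a,b}\min(1,|E'_{ab}|)\le\frac{\theta P(B_\Omega)}{\mu D}.
$$
Thus (7) yields $g\le g/2+4\theta P(B_\Omega)/(\mu D)$, which is the claim. ∎

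### Proof of Lemma 2

First set $C^*$ to zero on $\Omega$. The rows within each group are then identical, so $N$ representative rows span the row space.

Suppose we also erase the cell $I_{a,i}\times I_{a,\ell-i}$. The representative of $I_{a,i}$ becomes zero if $i=\ell$. Otherwise it becomes a multiple of the representative of $I_{a,i+1}$.

Do this for $g$ pairs $(a,i)$ with $\ell-i$ even, so that the groups $I_{a,i+1}$ are untouched. There are enough such pairs, because $\ell\le2L$ gives
$$
r(\lfloor\ell/2\rfloor+1)\ge r(\ell+1-L)\ge g.
$$
The resulting matrix has rank at most $N-g=R$. By (5) and (6), its squared distance from $C^*$ is at most $4gD+8ND/\sqrt K\le5gD$. ∎

### Proof of Proposition 1

(a) The numbers $\bar t_j$ take at most $L$ positive values. The columns of $B$ that share a value form a submatrix of $C$ padded with zeros. Hence $\operatorname{rank}(B)\le rL$. Since $t_j\le\bar t_j\le k^{1/L}t_j$, we also have $\|B\|_0\le4r\sum_j\bar t_j\le4rk^{1+1/L}$.

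Let $x=Uw$ be a column of $C$. We claim that
$$
x_a^2\le\|x_{J_i}\|^2\qquad\text{whenever }a\notin J_1\cup\dots\cup J_i .\tag{8}
$$
Work on the span of the vectors that remained when $J_i$ was chosen. The claim is trivial if this span is zero. Otherwise $M=\sum_{b\in J_i\cup\{a\}}u_bu_b^T$ is invertible on it, and
$$
\det(M-u_bu_b^T)=\det(M)\,(1-u_b^TM^{-1}u_b).
$$
By the choice of $J_i$, the smallest of the $2r+1$ numbers $u_b^TM^{-1}u_b$ occurs at $b=a$. Their sum is at most $r$, so $u_a^TM^{-1}u_a\le1/2$. The Cauchy–Schwarz inequality gives $x_a^2\le\frac12w^TMw=\frac12(x_a^2+\|x_{J_i}\|^2)$, which proves (8).

Suppose $x$ is column $j$ and $t=\bar t_j\ge1$. Let $J$ be the union of the first $2t$ layers, and let $S_j$ be the set of rows in which $S$ meets this column. At least $t$ of these layers miss $S_j$. By (8), $t\,x_a^2\le\|x_{J\setminus S_j}\|^2$ for each $a\notin J$.

Summing over the at most $t$ indices of $S_j\setminus J$ gives $\|x_{S_j\setminus J}\|^2\le\|x_{J\setminus S_j}\|^2$. Equivalently, $\|x-x_J\|^2\le\|x-x_{S_j}\|^2$. This last inequality is trivial when $\bar t_j=0$. Summing over columns proves (a).

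(b) Use the construction of Section 4.4 with $R=r(L+1)-1$, $\ell=L$, $\theta=1$ and $K=(k/(16N))^{1/L}$. Then $g=1$, and (6) gives $e_k(C^*)^2\le k$. Apply Lemma 1 with $\varphi(x)=\mathbf 1\{x>0\}$, for which $\mu=\sqrt K$. It shows that $\|B-C^*\|_F^2\le K^{L+1/2}/32$ implies $\|B\|_0\ge K^{L+1}/8$. Substituting the value of $K$ proves (b). ∎

### Proof of Theorem 1

Rescale so that $\tau=1$. This preserves admissibility and gives $\operatorname{Var}\langle G,\Delta\rangle=\|\mathcal A\Delta\|^2/\log q$. Use the construction of Section 4.4 with $K=(k/(16N))^{1/\ell}$. Then $d\le k\le m$ and $C^*\in\Theta(r,k)$. Put
$$
\eta=gD=\theta^2\omega\sqrt K\,k/16 .
$$
By (6), $\eta\le\|C^*\|_F^2\le\theta^2k^2$.

We will choose $\theta$ and then $K_0$, both depending only on $\kappa$, and prove that with probability at least $1-2/q$,
$$
K\ge K_0r^2/\omega^2\quad\Longrightarrow\quad\|\hat C-C^*\|_F^2>\eta/32\ \text{ for all admissible }P\text{ and all }\hat C.\tag{9}
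$$
Part (a) follows by taking $\ell=L$, for which $N\le2R$ and $\omega\ge1/(2R)$. Part (b) follows by taking $\ell=2L$, for which $N\le3R$ and $\omega\ge1/3$. In both cases $A=9K_0$ suffices.

**Step 1: two noise events.** Choose $k^2$ disjoint blocks in the first row, each of size $\lfloor q/k^2\rfloor\ge q^{1/4}$. The difference of two distinct entries of $G$ in this row has variance at least $2/(\kappa\log q)$. By Sudakov's inequality, each block maximum has mean at least $2c_1$, for some $c_1=c_1(\kappa)\in(0,1]$.

The sum of the block maxima is a maximum of Gaussian variables of variance at most $\kappa k^2/\log q$. It is therefore below $c_1k^2$ with probability at most $q^{-c_1^2k^2/(2\kappa)}$, which is at most $1/q$ for large $K_0$. So, with probability at least $1-1/q$,
$$
\text{some set }\Gamma\text{ of }k^2\text{ positions in the first row has }\sum_{(a,b)\in\Gamma}G_{ab}\ge c_1k^2.\tag{10}
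$$

Fix $\theta=c_1/(400\kappa)$, and let $Q=\{1,\dots,d\}^2$. By the net bound, with probability at least $1-(81q^{-6})^d\ge1-1/q$,
$$
\|G_Q\|_{\rm op}\le7\sqrt{\kappa d}.\tag{11}
$$

The rest of the proof is deterministic given (10) and (11). Take $K_0$ large enough that the hypothesis of (9) implies $\eta\ge4$ and $\omega\sqrt K\ge294\kappa r/\theta^2$. Then $98\kappa Rd\le294\kappa NrK^\ell\le\eta$. By (11) and the duality of the operator and nuclear norms,
$$
|\langle G,\Delta\rangle|\le\sqrt\eta\,\|\Delta\|_F\qquad\text{if }\Delta=\Delta_Q\text{ and }\operatorname{rank}(\Delta)\le2R.\tag{12}
$$

Suppose, contrary to (9), that $\delta=\|\hat C-C^*\|_F$ satisfies $\delta^2\le\eta/32$. For later use in Corollary 1, we use optimality only in the weak form
$$
F(\hat C)\le F(B)+1\qquad\text{if }\operatorname{rank}(B)\le R\text{ and }\|B-C^*\|_F\le k.\tag{13}
$$

**Step 2: the gain from noise outside $Q$ is small.** In blocks determined by $Q$, write
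$$
\hat C=\begin{pmatrix}\hat C_Q&W_2\\W_1&W_3\end{pmatrix},
$$
and identify each block with its extension by zeros. Put $x_j=\langle G,W_j\rangle-P(W_j)$ and $x=x_1+x_2+x_3$.

Multiplying the last $m-d$ rows by $a$ and the last $q-d$ columns by $b$ does not increase the rank. For $(a,b)\in\{(4,0),(0,4),(2,2)\}$, the resulting matrix is within $4\delta\le k$ of $C^*$. By (2), $P(tW_j)\le tP(W_j)$ for $t\in\{0,2,4\}$. Thus (13) gives
$$
ax_1+bx_2+abx_3\le x+8\kappa\delta^2+1 .
$$
Add these three inequalities with weights $\frac12,\frac12,1$. The left side becomes $4x$, so $x\le8\kappa\delta^2+1$.

Dropping the nonnegative quadratic term in (3) and using (12), we obtain
$$
F(\hat C)\ge P(\hat C_Q)-\sqrt\eta\,\delta-x\ge P(\hat C_Q)-\kappa\eta.\tag{14}
$$

**Step 3: the penalty is weak.** The matrix $B^\circ$ of Lemma 2 is within $\sqrt{5\eta}\le k$ of $C^*$. By (12) and (13),
$$
F(\hat C)\le\tfrac52\kappa\eta+\sqrt5\,\eta+1+P(B^\circ)\le5\kappa\eta+P(B^\circ).
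$$
Together with (14), this gives $P(\hat C_Q)-P(B^\circ)\le6\kappa\eta$.

Let $\Lambda$ be the support of $B^\circ$. It lies in $Q\setminus\Omega$ and has at most $6NK^\ell$ positions. Each entry $v$ of $C^*$ on $\Lambda$ is at least $v_{\ell+1}$. Hence (2) gives, for every real $t$,
$$
\varphi(v)-\varphi(|t|)\le\frac{\varphi(v)}{v}\,|v-t|\le\mu|v-t|.
$$
Using $NK^\ell=\eta/(\theta^2\omega\sqrt K)$ and $\omega\sqrt K\ge48$, we get
$$
P(B^\circ)-P(\hat C_\Lambda)\le\mu\sqrt{|\Lambda|}\,\delta\le\frac{\mu\eta}{\theta}\sqrt{\frac{6}{32\,\omega\sqrt K}}\le\frac{\mu\eta}{16\theta}.
$$
Lemma 1 gives $P(\hat C_\Omega)\ge\mu\eta/(8\theta)$. Therefore
$$
\frac{\mu\eta}{16\theta}\le P(\hat C_Q)-P(B^\circ)\le6\kappa\eta,
$$
and so $\mu\le96\kappa\theta\le c_1/4$.

**Step 4: a weak penalty prefers noise.** Let $W$ equal $w=c_1/(4\kappa)$ on $\Gamma$ and zero elsewhere. It has rank one, and $\|W-C^*\|_F\le(w+\theta)k\le k$. Since $w\ge v_{\ell+1}$, (2) gives $P(W)\le\mu wk^2$. By (10) and (12),
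$$
\begin{aligned}
F(W)+1&\le\kappa\big(w^2k^2+\|C^*\|_F^2\big)-c_1wk^2+\sqrt\eta\,\|C^*\|_F+\mu wk^2+1\\
&\le-\frac{c_1^2k^2}{8\kappa}+3\kappa\theta^2k^2<-\kappa\theta^2k^2 .
\end{aligned}
$$
But (14) gives $F(\hat C)\ge-\kappa\eta\ge-\kappa\theta^2k^2$. This contradicts (13) and proves (9). ∎

### Proof of Theorem 2

Take $\tau=1$. Each entry of $G$ has variance at most $\kappa/\log q$. A union bound gives $\max_{a,b}|G_{ab}|\le\lambda$ with probability at least $1-mq\cdot q^{-3}\ge1-1/q$.

Let $S=\{(a,b):|C^*_{ab}|>1\}$. Then $|S|\le k$ and $\|C^*-C^*_S\|_F^2\le k$. Let $B$ be any feasible matrix with $\|B-C^*\|_F^2\le k$, and put $\delta=\|\hat C-C^*\|_F$.

For real $x,b$ we have $|x-b|+|b|-|x|\le2\min(|x-b|,|b|)$. We use the first term of this minimum on $S$ and the second off $S$. Then $F(\hat C)\le F(B)+1$ implies
$$
\begin{aligned}
\frac{\delta^2}{2\kappa}&\le1+\frac{\kappa k}2+\lambda\big(\|\hat C-B\|_1+\|B\|_1-\|\hat C\|_1\big)\\
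&\le1+\frac{\kappa k}2+2\lambda\sqrt k\,(\delta+\sqrt k)+2\lambda\|B_{S^c}\|_1 .
\end{aligned}
$$
Hence $\delta^2\lesssim k+\|B_{S^c}\|_1$.

Now let $B$ be the output of Algorithm 1 for $(C^*,S,L)$. By Proposition 1(a), it is feasible and $\|B-C^*\|_F^2\le k$. Its nonzero entries agree with those of $C^*$, so
$$
\|B_{S^c}\|_1\le\sqrt{\|B\|_0}\,\|C^*_{S^c}\|_F\le2\sqrt r\,k^{1+1/(2L)}.
$$
This proves the first claim. If $R=m$, take $B=C^*_S$ instead. If $\|C^*\|_0\le k$, take $B=C^*$. In both cases $\|B_{S^c}\|_1\le k$. ∎

### Proof of Theorem 3

Rescale so that $\sigma^2/n=1$, which makes $\tau\ge1$. The net bound gives $\|G\|_{\rm op}\le7\sqrt{\kappa q}$ with probability at least $1-e^{-q}$. The first row $G_{1\cdot}$ has covariance at least $\kappa^{-1}I$. By the lower tail bound for $\chi^2_q$, we have $\|G_{1\cdot}\|^2\ge q/(4\kappa)$ with probability at least $1-e^{-q/4}$. Assume both events.

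Put $\zeta=1/(10\kappa^{3/2})$ and $\theta=\zeta^2/400$. Use the construction of Section 4.4 with $r=R=\ell=1$, choosing $K$ so that $D=\theta^2K^{3/2}=\zeta^2q$. For large $q$ we have $K\ge4$ and $d\le q$.

Multiply the first row by a large number $H\ge1$ and call the result $C^*$. That row does not meet $\Omega$, so the first two bounds in (6) still hold. Hence $s(C^*)\le32K\lesssim q^{2/3}$.

Suppose $B$ is stationary and $\delta=\|B-C^*\|_F$ satisfies $\delta^2\le D/32$. Then $B\ne0$. Write $B=xy^T$ with $\|x\|=1$, so that (4) reads $Zy=0$ and $x^TZ=0$. Let $x'$ be $x$ with its first coordinate set to zero, and let $W=x'y^T$.

Dividing the first rows of $B$ and $C^*$ by $H$ does not increase their distance and does not change $B_\Omega$. Lemma 1 with $\varphi(t)=t$ therefore gives $\|W\|_1\ge D/(8\theta)$. By (5), $\|W\|_F\le\sqrt{6D}+\delta\le3\sqrt D$.

Since $\langle Z,W\rangle=0$ and $\langle\Xi,W\rangle=\|W\|_1$, we have
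$$
\frac{\lambda D}{8\theta}\le\lambda\|W\|_1\le(\|G\|_{\rm op}+\kappa\delta)\|W\|_F\le24\kappa\sqrt{qD}.
$$
Thus $\lambda\le192\kappa\theta/\zeta\le\kappa\zeta/2$.

Next,
$$
\|x'\|=\frac{\|W\|_F}{\|B\|_F}\le\frac{3\sqrt D}{\|C^*\|_F-\sqrt D},
$$
and this deterministic bound tends to zero as $H\to\infty$. For all large $H$ we therefore have $\|x\|_1\le2$ and
$$
\|x^TG\|\ge|x_1|\,\|G_{1\cdot}\|-\|x'\|\,\|G\|_{\rm op}\ge\tfrac14\sqrt{q/\kappa}.
$$
On the other hand, $x^TZ=0$ and Assumption 1 give
$$
\|x^TG\|\le\kappa\delta+\lambda\|x\|_1\sqrt q\le2\kappa\zeta\sqrt q=\tfrac15\sqrt{q/\kappa}.
$$
This is a contradiction, so $\delta^2>\zeta^2q/32$. ∎

### Proof of Corollary 1

Let $f_n$ be the average loss. Put $w_i=\rho_\alpha'(\epsilon_i)$ in the robust model and $w_i=y_i-\mathbb E(y_i\mid X_i)$ in the logistic model. These variables are bounded and centered given $X_i$. By the Lindeberg central limit theorem,
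$$
G_n=\frac1{n\beta\tau}\sum_{i=1}^nw_iX_i
$$
converges in distribution to a matrix of independent $N(0,1/\log q)$ entries.

Both losses have Lipschitz derivatives. Dominated convergence for the second-order remainders, followed by the law of large numbers, gives for each fixed $\Delta$
$$
\frac{f_n(C^*+\tau\Delta)-f_n(C^*)}{\beta\tau^2}+\langle G_n,\Delta\rangle\longrightarrow\tfrac12\|\Delta\|_F^2\quad\text{in probability}.
$$
The left side is convex in $\Delta$. For random convex functions, pointwise convergence in probability to a deterministic limit is uniform on compact sets (Pollard, 1991).

In units of $\tau$, the normalized objective therefore equals (3) up to an error that is $o_P(1)$ uniformly on bounded sets and does not depend on $P$. Here $\mathcal A$ is an isometry, $G=G_n$, and the penalty is $P(\tau\,\cdot)/(\beta\tau^2)$, which is admissible. The three noise events used in the proofs of Theorems 1 and 2 have boundaries of Gaussian measure zero, so their probabilities converge.

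For the lower bound, with probability tending to one, every minimizer with $\delta^2\le\eta/32$ satisfies (13). Steps 2–4 of the proof of Theorem 1 then apply unchanged.

For the upper bound, the normalized $\ell_1$ weight is $\sqrt6/\beta\ge\sqrt6$, so it dominates the noise as before. The hidden constant now also depends on $\beta$. The objective is convex, and its value at $\hat C$ is at most its value at $C^*$. Comparing with its values on a large sphere around $C^*$ shows that $(\hat C-C^*)/\tau$ is bounded in probability, uniformly over minimizers. Hence $F(\hat C)\le F(B)+1$ with probability tending to one, for the fixed comparison matrix $B$. This is the only form of optimality used in the proof of Theorem 2. ∎
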